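# Minimax Guarantees of Group-Invariant GANs via the Molien Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-invariant GANs build a known symmetry into the generator and the discriminator. For a fixed finite group $\Sigma$ and a large sample, Chen, Katsoulakis, Rey-Bellet and Zhu bounded their Wasserstein-1 error by a term of order $(|\Sigma|n)^{-1/(d+\delta)}$. We determine the sample complexity for every compact group $\Sigma\le O(d)$ and every accuracy $\epsilon$. On the unit ball it equals
$$M_\Sigma(1-\epsilon)+\epsilon^{-2}\bigl(1+D_\Sigma\log(1/\epsilon)\bigr)$$
up to factors $C^{\pm d}$, with $C$ an absolute constant. Here $M_\Sigma$ is the Molien series, which counts invariant polynomials, and $D_\Sigma$ is the diameter of the unit sphere modulo $\Sigma$. An invariant GAN attains this bound, and no estimator improves on it. In particular, symmetry acts through an explicit effective order of the group, which depends on $\epsilon$ and can be far smaller than $|\Sigma|$. We also determine the sample complexity for heavy-tailed targets and prove group-uniform bounds on submanifolds.

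## 1 Introduction

Distributions of molecules, point clouds and unaligned images are unchanged by rotations or permutations. Generative adversarial networks (GANs) that respect such symmetries need less data in practice [4, 13]. The first statistical explanation is due to Chen, Katsoulakis, Rey-Bellet and Zhu [10].

Let $\mu$ be a compactly supported distribution on $\mathbb R^d$ that is invariant under a finite group $\Sigma$. Let $\mu^*$ be the output of an invariant GAN trained on $n$ data points and $m\gtrsim n^{2+2/d}\log^3n$ noise samples. Under a regularity assumption on a fundamental domain, Theorem 1 of [10] gives, for every $\delta>0$,
$$\mathbb E\,\mathcal W_1(\mu^*,\mu)\le C_\delta\,(|\Sigma|n)^{-1/(d+\delta)}+o\bigl(n^{-1/(d+\delta)}\bigr).\tag{1}$$
The remainder depends on the group, so (1) does not say what a symmetry is worth at a given sample size. There is no lower bound, and infinite groups and unbounded targets are listed in [10] as open problems.

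We address all of these points. For every closed subgroup $\Sigma\le O(d)$, the number of samples that is necessary and sufficient for error $\epsilon$ on the unit ball is, up to factors $C^{\pm d}$,
$$N_\Sigma(\epsilon)=\frac1{|\Sigma|_\epsilon\,\epsilon^{d}}+\frac{1+D_\Sigma\log(1/\epsilon)}{\epsilon^2},\qquad \frac1{|\Sigma|_\epsilon}=\int_\Sigma\frac{\epsilon^d\,d\sigma}{\det(I-(1-\epsilon)\sigma)}.\tag{2}$$
We call $|\Sigma|_\epsilon$ the *effective order* of the group. It increases from $1$ to $|\Sigma|$ as $\epsilon$ decreases from $1$ to $0$. Since $C$ is absolute, the group may grow with $n$.

For finite groups, our method replaces (1) by
$$\mathbb E\,\mathcal W_1(\mu^*,\mu)\le C\Bigl[(|\Sigma|n)^{-1/d}+n^{-1/(d-1)}+\sqrt{(1+D_\Sigma\log n)/n}\Bigr].\tag{3}$$
This holds for all $n$, with an absolute constant, with $m\ge n^2$, and with no assumption on a fundamental domain. The first and third terms are necessary for every finite group. The second is necessary for cyclic groups of plane rotations.

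The main step is geometric. We show that, at each scale, the orbit space can be replaced by a convex set whose packing number is given by the Molien series. We then bound the empirical transport cost on convex sets with constants that do not depend on their shape.

Section 2 discusses earlier work and Section 3 fixes the setting. Sections 4 and 5 treat Euclidean targets and targets on submanifolds. Section 6 gives examples and Section 7 discusses limitations. The longer proofs are in Sections 8 and 9.

## 2 Related work

The closest work is [10], which builds on the error analysis of Huang et al. [15] and the interpolating generators of [26]; see also [7]. We use a variant of their four-term decomposition.

Estimation of invariant distributions without networks is studied in [9, 24], and on unbounded domains in [8]. On a compact manifold whose quotient has dimension $q\ge3$, Tahmasebi and Jegelka [24] obtain the rate $(\mathrm{vol}(\mathcal M/\Sigma)/n)^{1/q}$. The exponent for a fixed continuous group is therefore known. A bound of this form must be read for large $n$: by Theorem 3(b), applied to large cyclic groups acting on a sphere, it cannot hold for all $n$ with a constant independent of the group. Perera et al. [19] derive related large-sample asymptotics for a quantization error. To our knowledge, no earlier work gives matching bounds that are uniform in both the group and the accuracy.

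Measuring the benefit of symmetry by counting invariant polynomials is an idea from kernel regression [3, 16]. Minimax Wasserstein bounds in terms of covering and packing numbers appear in [23]. Without symmetry, the logarithm in the planar minimax rate is established in [18]. Our pooled discriminators use the orbit maximization of max filtering [6]; approximation rates for networks built on max filters are in [22].

We borrow several proof devices: Minty's parametrization of monotone relations [17], Dudley's chaining [14], the Fourier method of Bobkov and Ledoux [5], the dyadic shells of [11], and the unseen-points argument of the no-free-lunch theorem [21].

## 3 Background and problem setup

### 3.1 Integral probability metrics and GANs

For a function class $\mathcal F$, put $d_{\mathcal F}(\nu,\mu)=\sup_{f\in\mathcal F}\int f\,d(\nu-\mu)$. Let $\Gamma$ be the class of 1-Lipschitz functions on $\mathbb R^d$ that vanish at $0$, so that $d_\Gamma=\mathcal W_1$.

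We observe i.i.d. samples $x_1,\dots,x_n$ from $\mu$. Independently, we draw i.i.d. samples $z_1,\dots,z_m$ from an atomless source $\rho$ on $\mathbb R$, where $m\ge n$. The empirical measures are $\widehat\mu_n$ and $\widehat\rho_m$.

### 3.2 Group invariance and symmetrization operators

Throughout, $d\ge2$ and $\Sigma$ is a closed subgroup of $O(d)$ with Haar probability measure $d\sigma$. We make no other assumption on the action. Define
$$S_\Sigma[f](x)=\int f(\sigma x)\,d\sigma,\qquad S^\Sigma[\nu]=\int\sigma_\sharp\nu\,d\sigma .$$
Let $\Gamma_\Sigma$ be the invariant members of $\Gamma$, and let $\mathcal P_\Sigma(\mathcal X)$ be the invariant probability measures on $\mathcal X$. Because $S_\Sigma[\Gamma]=\Gamma_\Sigma$, we have, as in [4],
$$\mathcal W_1(S^\Sigma[\nu],S^\Sigma[\nu'])=d_{\Gamma_\Sigma}(\nu,\nu')\le\mathcal W_1(\nu,\nu').\tag{4}$$

The orbit distance is $\tau_\Sigma(x,y)=\min_\sigma\|\sigma x-y\|$. We set
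$$D_\Sigma=\max_{\|x\|=\|y\|=1}\tau_\Sigma(x,y)\in[0,2].$$

### 3.3 The effective order of a group

Let $h_k$ be the dimension of the space of invariant homogeneous polynomials of degree $k$. Molien's formula [12] states that
$$M_\Sigma(t):=\sum_{k\ge0}h_kt^k=\int_\Sigma\frac{d\sigma}{\det(I-t\sigma)},\qquad0\le t<1.$$
For $\epsilon\in(0,1]$, define $|\Sigma|_\epsilon$ and $N_\Sigma(\epsilon)$ by (2). The first term of $N_\Sigma(\epsilon)$ is $M_\Sigma(1-\epsilon)$, so $N_\Sigma$ is nonincreasing, and $N_\Sigma(1)=2$.

If $\sigma$ has eigenvalues $\zeta_1,\dots,\zeta_d$, then
$$\frac{\epsilon^d}{\det(I-(1-\epsilon)\sigma)}=\prod_{j=1}^d\Bigl(1+\frac{1-\epsilon}{\epsilon^2}|1-\zeta_j|^2\Bigr)^{-1/2}.$$
As $\epsilon\downarrow0$, this decreases from $1$ to $\mathbf 1_{\sigma=I}$. Hence $|\Sigma|_\epsilon$ increases from $1$ to $|\Sigma|\in\mathbb N\cup\{\infty\}$. This monotonicity and the inequality $1+2\log(1/\lambda)\le\lambda^{-2}$ give, for $0<\lambda\le1$,
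$$M_\Sigma(1-\lambda\epsilon)\le\lambda^{-d}M_\Sigma(1-\epsilon),\qquad N_\Sigma(\lambda\epsilon)\le\lambda^{-2d}N_\Sigma(\epsilon).\tag{5}$$

For unbounded targets, fix $s>1$ and put
$$\alpha=\frac s{s-1},\qquad\Lambda_s(\mu)=\int_0^\infty\mu(\|x\|>r)^{1/s}\,dr .$$
The quantity $\Lambda_s(\mu)$ is at most $1$ for targets on the unit ball. It is finite whenever $\mu$ has a moment of order greater than $s$. Define
$$N_{\Sigma,s}(\epsilon)=\begin{cases}N_\Sigma(\epsilon),&s\ge2,\\ \sup_{\epsilon\le r\le1}(r/\epsilon)^\alpha N_\Sigma(r),&1<s<2.\end{cases}$$
Then
$$N_{\Sigma,s}(\epsilon)\ge\epsilon^{-\max(2,\alpha)},\qquad N_{\Sigma,s}(\lambda\epsilon)\le\lambda^{-2d-\alpha}N_{\Sigma,s}(\epsilon).\tag{6}$$
For the second inequality, split the supremum at $r=\epsilon$ and use (5).

### 3.4 Network architecture for group-invariant GANs

Let $R=\max_i\|x_i\|$, and let $B$ be the closed unit ball.

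**Definition 1 (Generators).** The class $\mathcal G$ consists of the continuous piecewise linear maps $g:\mathbb R\to RB$ with at most $2n$ breakpoints. The generated distribution is $S^\Sigma[g_\sharp\rho]$.

Each $g\in\mathcal G$ is a ReLU network with one hidden layer of $2n$ units. As in [10], one samples by applying a random group element to its output.

We allow two kinds of discriminators. The first is the construction of [10].

**Definition 2 (Averaged discriminators).** Let $\mathcal D_{NN}$ be any class of ReLU networks that contains a positive and a negative multiple of $\mathrm{ReLU}(\langle w,x\rangle-b)$ for each unit vector $w$ and each $b\in\mathbb R$. Put $\mathcal D=S_\Sigma[\mathcal D_{NN}]$.

**Definition 3 (Pooled discriminators).** Fix a 1-Lipschitz function $\ell$ with $(1-1/n)\|x\|\le\ell(x)\le\|x\|$. The class $\mathcal D$ consists of the functions
$$x\mapsto\min_{\sigma\in\Sigma}\phi(\sigma x),\qquad\phi(x)=\min_{i\le n}\{a_i+\ell(x-y_i)\},\qquad a_i\in\mathbb R,\ y_i\in\mathbb R^d.$$

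Pooled discriminators are invariant and 1-Lipschitz, and have $n(d+1)$ trainable parameters. For $\ell=\|\cdot\|$ they equal $\min_i\{a_i+\tau_\Sigma(x,y_i)\}$, which involves no integral over the group. One can also choose $\ell$ so that $\phi$ is a ReLU network with $O(nd\log(nd))$ weights and depth $O(\log d\,\log(nd))$; see Section 8.2. For fixed $d$, these are the sizes used in [10].

The training loss is $\mathcal L(g)=d_{\mathcal D}(S^\Sigma[g_\sharp\widehat\rho_m],\widehat\mu_n)$. Let $g^*\in\mathcal G$ be any measurable choice with
$$\mathcal L(g^*)\le\inf_{\mathcal G}\mathcal L+\eta,$$
and put $\mu^*=S^\Sigma[g^*_\sharp\rho]$. All results about $\mu^*$ hold in each of the following cases.

- **(A)** The discriminators are averaged, $\eta=0$, and $n$ divides $m$.
- **(P)** The discriminators are pooled, and $\eta\ge0$ is arbitrary.

### 3.5 Notation

The letters $C,c$ denote positive absolute constants that may change between occurrences. We write $a\simeq b$ if $ca\le b\le Ca$.

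A set is *$r$-separated* if its distinct points are at distance greater than $r$. The largest size of an $r$-separated subset of $A$ is $\mathsf P(A,r)$ for the Euclidean distance and $\mathsf P_\Sigma(A,r)$ for $\tau_\Sigma$. An *estimator* is a possibly randomized map from $(x_1,\dots,x_n)$ to probability measures. It may depend on $\Sigma$.

## 4 Learning distributions in Euclidean spaces

We first split the error into four terms. The lemmas and the proposition in this section are proved in Section 8.

**Lemma 1 (Error decomposition).** We have $\mathcal W_1(\mu^*,\mu)\le\eta+\Delta_1+\Delta_2+\Delta_3+\Delta_4$, where
$$\begin{aligned}\Delta_1&=\mathcal W_1(S^\Sigma[g^*_\sharp\widehat\rho_m],S^\Sigma[\widehat\mu_n])-\mathcal L(g^*),&\qquad\Delta_2&=\inf_{\mathcal G}\mathcal L,\\ \Delta_3&=\mathcal W_1(S^\Sigma[\widehat\mu_n],\mu),&\Delta_4&=\sup_{g\in\mathcal G}\mathcal W_1(g_\sharp\rho,g_\sharp\widehat\rho_m).\end{aligned}$$

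**Lemma 2 (Discriminator approximation error).** $\Delta_1\le2R/n$ almost surely.

**Lemma 3 (Generator approximation error).** Almost surely $\Delta_2\le Rn/m$, and $\Delta_2=0$ in case (A).

The group enters through $\Delta_3$. For $p\in\mathbb R^d$, define the Dirichlet cell and its truncation by
$$F_p=\{x:\langle x,p\rangle\ge\langle x,\sigma p\rangle\text{ for all }\sigma\in\Sigma\},\qquad K_p=F_p\cap B .$$
Equivalently, $x\in F_p$ exactly when $\|x-p\|=\tau_\Sigma(x,p)$. Thus $K_p$ is a compact convex set that meets every orbit in $B$. The next result says that a suitable $K_p$ is essentially no larger than the orbit space.

**Proposition 1 (Dirichlet cells and the Molien series).** For each $\epsilon\in(0,1]$ there is a unit vector $p$ such that
$$4^{-d}M_\Sigma(1-\epsilon)\le\mathsf P_\Sigma(B,\epsilon)\le\mathsf P(K_p,\epsilon)\le10^dM_\Sigma(1-\epsilon).$$

**Lemma 4 (Statistical error from the target).** Let $\mu$ be $\Sigma$-invariant.

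1. If $s>1$, $\epsilon\in(0,1]$ and $n\ge10^dN_{\Sigma,s}(\epsilon)$, then $\mathbb E\Delta_3\le C\epsilon\Lambda_s(\mu)$.
2. If $\Sigma$ is finite and $\mu(B)=1$, then $\mathbb E\Delta_3$ is at most the right side of (3) for every $n$.

**Lemma 5 (Statistical error from the source).** $\mathbb E\Delta_4\le C\sqrt{n/m}\;\mathbb ER$.

Lemmas 1, 2, 3 and 5 together give
$$\mathbb E\,\mathcal W_1(\mu^*,\mu)\le\eta+\mathbb E\Delta_3+C\bigl(1/n+\sqrt{n/m}\bigr)\,\mathbb ER.\tag{7}$$

For the converse, let $\mathcal X\subset B$ be compact and invariant. Put
$$\Theta_k(\mathcal X)=\sup_{\nu}\mathbb E\,d_{\Gamma_\Sigma}(\widehat\nu_k,\widehat\nu_k').$$
Here $\nu$ ranges over probability measures on $\mathcal X$, and $\widehat\nu_k,\widehat\nu'_k$ are the empirical measures of two independent samples of size $k$ from $\nu$.

**Lemma 6 (Lower bounds).** Let $k\ge1$.

1. Let $L>0$ and $\theta\in(0,1]$, and suppose $\mathbb P(\mathrm{Bin}(n,\theta)\le k)\ge1/2$. Over the targets $(1-\theta)\delta_0+\theta\lambda$ with $\lambda\in\mathcal P_\Sigma(L\mathcal X)$, every estimator has worst-case expected $\mathcal W_1$ error at least $\theta L\,\Theta_k(\mathcal X)/8$.
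2. If $\mathsf P_\Sigma(\mathcal X,r)\ge2k$, then $\Theta_k(\mathcal X)\ge r/2$.
3. $\Theta_k(B)\ge c\sqrt{(1+D_\Sigma\log k)/k}$.
4. If $r\in(0,1]$ and $\Theta_k(B)\le8r$, then $k\ge C^{-d}N_\Sigma(r)$.

**Theorem 1 (Main theorem).** There is an absolute constant $C$ such that the following hold for every $d\ge2$, every closed $\Sigma\le O(d)$ and every $\epsilon\in(0,1]$.

(a) If $n\ge C^dN_\Sigma(\epsilon)$ and $m\ge Cn/\epsilon^2$, then
$$\sup_{\mu\in\mathcal P_\Sigma(B)}\mathbb E\,\mathcal W_1(\mu^*,\mu)\le\epsilon+\eta .$$

(b) If an estimator $\widetilde\mu$ satisfies $\sup_{\mu\in\mathcal P_\Sigma(B)}\mathbb E\,\mathcal W_1(\widetilde\mu,\mu)\le\epsilon$, then $n\ge C^{-d}N_\Sigma(\epsilon)$.

*Proof.* (a) Here $R\le1$ and $\Lambda_2(\mu)\le1$. Fix a small absolute $\lambda>0$. By (5), $n\ge10^dN_\Sigma(\lambda\epsilon)$ once $C$ is large. Lemma 4(1) with $s=2$ then gives $\mathbb E\Delta_3\le\epsilon/2$. Since $n\ge C^d\epsilon^{-2}$ and $m\ge Cn/\epsilon^2$, the last term of (7) is also at most $\epsilon/2$ for large $C$.

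(b) Lemma 6(1) with $\theta=L=1$ and $k=n$ gives $\Theta_n(B)\le8\epsilon$. Now apply Lemma 6(4). ∎

**Corollary 1 (Finite groups).** Let $\Sigma$ be finite, $m\ge n^2$ and $\eta=0$. Then (3) holds for every $\mu\in\mathcal P_\Sigma(B)$. Every estimator has worst-case expected error on $\mathcal P_\Sigma(B)$ at least
$$c\Bigl[(|\Sigma|n)^{-1/d}+\sqrt{(1+D_\Sigma\log n)/n}\Bigr].$$

*Proof.* The upper bound follows from (7) and Lemma 4(2). The $r$-balls around the orbits of a maximal $r$-separated set cover $B$, so $\mathsf P_\Sigma(B,r)\ge r^{-d}/|\Sigma|$. Take $r=(2|\Sigma|n)^{-1/d}$ and apply parts 1–3 of Lemma 6 with $\theta=L=1$ and $k=n$. ∎

**Remark 1 (Data efficiency).** After rescaling the domain into $B$, the bound (3) implies (1). For $d=2,3$, the two bounds in Corollary 1 agree up to absolute constants for all $n$. For $d\ge4$, both are of order $(|\Sigma|n)^{-1/d}$ once $n\ge|\Sigma|^{d-1}$. Example 1 shows that this threshold cannot be lowered in general, apart from a factor depending on $d$.

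**Remark 2 (Noise samples).** For a fixed finite group and $d\ge3$, Theorem 1 reaches the optimal rate with $m$ of order $n^{1+2/d}$. The requirement in [10] is $n^{2+2/d}\log^3n$.

The same GAN is optimal for unbounded targets.

**Theorem 2 (Heavy tails).** Let $s>1$ and $\epsilon\in(0,1]$, and consider the invariant targets with $\Lambda_s(\mu)\le1$.

(a) If $n\ge C^{d+\alpha}N_{\Sigma,s}(\epsilon)$ and $m\ge n^3$, then $\mathbb E\,\mathcal W_1(\mu^*,\mu)\le\epsilon+\eta$ for all of them.

(b) If an estimator has expected error at most $\epsilon$ for all of them, then $n\ge C^{-d-\alpha}N_{\Sigma,s}(\epsilon)$.

*Proof.* (a) We have
$$\mathbb ER\le\int_0^\infty\min\{1,n\,\mu(\|x\|>r)\}\,dr\le n^{1/s}.$$
So the last term of (7) is at most $Cn^{-1/\alpha}$. For a small absolute $\lambda$ and large $C$, (6) gives $n\ge10^dN_{\Sigma,s}(\lambda\epsilon)$ and $n^{-1/\alpha}\le\lambda\epsilon$. Lemma 4(1) completes the bound.

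(b) For $s\ge2$ this follows from Theorem 1(b), so let $s<2$. Given $\theta\in(0,1]$, use Lemma 6(1) with $\mathcal X=B$, $L=\theta^{-1/s}$ and $k=\lceil2n\theta\rceil$. The binomial condition holds by Markov's inequality, and the targets have $\Lambda_s\le1$. Therefore
$$\theta^{1/\alpha}\,\Theta_k(B)\le8\epsilon .$$
With $\theta=1/(2n)$, Lemma 6(3) gives $2n\epsilon^\alpha\ge C^{-\alpha}$.

Next take $\theta=(\epsilon/r)^\alpha$ with $\epsilon\le r\le1$. Then $2n\theta\ge C^{-\alpha}$, so $k\le2n\theta(1+C^\alpha)$. Also $\Theta_k(B)\le8r$, so $k\ge C^{-d}N_\Sigma(r)$. Combine these two inequalities and take the supremum over $r$. ∎

**Remark 3.** If $\alpha\ge d\ge3$, then $2\le\sup_{\epsilon\le r\le 1} r^\alpha N_\Sigma(r)\le3$. Hence $N_{\Sigma,s}(\epsilon)\simeq\epsilon^{-\alpha}$ for every group. With tails this heavy, no symmetry changes the order of the sample complexity.

## 5 Target distributions with low-dimensional structure

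Let $\mathcal M\subset B$ be a compact smooth submanifold without boundary, of dimension $d^*\ge1$. It need not be connected. Let $\omega$ be its normalized volume measure. If $\Sigma$ preserves $\mathcal M$, define
$$h(x,\epsilon)=\int_\Sigma\mathbf 1\{\|\sigma x-x\|\le\epsilon\}\,d\sigma,\qquad\frac1{|\Sigma|_{\epsilon,\mathcal M}}=\int h(x,\epsilon)\,d\omega(x).\tag{8}$$
By (9) below, the same definition on the ball gives $|\Sigma|_\epsilon$ up to a factor $2^{\pm d}$.

**Theorem 3.** There is a constant $C_{\mathcal M}$, depending only on $\mathcal M$, such that the following hold for every closed $\Sigma\le O(d)$ preserving $\mathcal M$ and every $\epsilon\in(0,1]$.

(a) If $m\ge Cn/\epsilon^2$ and
$$n\ge C_{\mathcal M}\Bigl[\frac1{|\Sigma|_{\epsilon,\mathcal M}\,\epsilon^{d^*}}+\frac{\log(e/\epsilon)}{\epsilon^2}\Bigr],$$
then $\mathbb E\,\mathcal W_1(\mu^*,\mu)\le\epsilon+\eta$ for all $\mu\in\mathcal P_\Sigma(\mathcal M)$.

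(b) If an estimator has expected error at most $\epsilon$ on $\mathcal P_\Sigma(\mathcal M)$, then $n\ge(C_{\mathcal M}|\Sigma|_{\epsilon,\mathcal M}\,\epsilon^{d^*})^{-1}$.

The proof is in Section 9. The GAN does not use $\mathcal M$ or $d^*$, while the estimator in (b) may.

If $\Sigma$ is finite and almost every point of $\mathcal M$ has trivial stabilizer, then $|\Sigma|_{\epsilon,\mathcal M}\to|\Sigma|$ as $\epsilon\to0$. For $d^*\ge3$, the large-sample minimax rate is then $(|\Sigma|n)^{-1/d^*}$. Theorem 2 of [10] gives an upper bound with exponent $1/(d^*+\delta)$.

## 6 Examples

Write $t=1-\epsilon$, and note that $(1-t^k)/(1-t)\simeq\min(k,1/\epsilon)$.

**Example 1 (Plane rotations).** Let the cyclic group $C_k$ rotate the first two coordinates of $\mathbb R^d$. Then
$$M_\Sigma(t)=\frac{1+t^k}{(1-t^2)(1-t^k)(1-t)^{d-2}},\qquad|\Sigma|_\epsilon\simeq\min(k,1/\epsilon).$$
The gain stops growing at $k\approx1/\epsilon$. Since $|\Sigma|_r\le2/r$, Proposition 1 gives $\mathsf P_\Sigma(B,r)\ge2n$ for $r=n^{-1/(d-1)}/64$. By Lemma 6, the term $n^{-1/(d-1)}$ in (3) is necessary for every $k$.

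**Example 2 (Equal orders, different gains).** Let $d\ge5$ and $\epsilon=1/l$. The group $C_{l^2}$ acting on one plane has $N_\Sigma(\epsilon)\simeq l^{d-1}$. The group $C_l\times C_l$ acting on two orthogonal planes has $N_\Sigma(\epsilon)\simeq l^{d-2}$. So no formula in terms of $|\Sigma|$, $d$ and $\epsilon$ alone can describe the sample complexity.

**Example 3 (Permutations).** For $S_d$ permuting coordinates, $M_\Sigma(t)=\prod_{j\le d}(1-t^j)^{-1}$. Hence $|\Sigma|_\epsilon$ equals $\prod_{j\le d}\min(j,1/\epsilon)$ up to factors $C^{\pm d}$. Up to such factors, the full gain $d!$ is reached at accuracy $1/d$.

**Example 4 (A continuous group).** Let $O(k)$ act simultaneously on $l$ vectors in $\mathbb R^k$, where $2\le l\le k$. The invariants are freely generated by the $q=l(l+1)/2$ inner products. Thus $M_\Sigma(t)=(1-t^2)^{-q}$, and the GAN attains the minimax rate $n^{-1/q}$.

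## 7 Conclusion and future work

The Molien series and the diameter $D_\Sigma$ determine how many samples an invariant GAN needs, for every compact orthogonal group and at every accuracy.

Some limitations remain. The two sides of Theorem 1 differ by a factor exponential in $d$. On manifolds, our bounds match only when the first term in Theorem 3(a) dominates. As in [10], we analyze minimizers of the loss and not a training algorithm, and for averaged discriminators we require exact minimizers. Finally, our GAN stays close to the symmetrized empirical measure. This is optimal for the classes considered here, but smooth densities allow faster rates [24]. We leave a group-uniform theory for smooth densities open.

## 8 Proofs of results related to Theorem 1

### 8.1 Proof of Lemma 1

Insert $S^\Sigma[g^*_\sharp\widehat\rho_m]$ and $S^\Sigma[\widehat\mu_n]$ between $\mu^*$ and $\mu$. By (4), the first of the three resulting distances is at most $\Delta_4$. The second equals $\Delta_1+\mathcal L(g^*)\le\Delta_1+\Delta_2+\eta$. The third is $\Delta_3$. ∎

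### 8.2 Bounds for $\Delta_1$ and $\Delta_2$

*Proof of Lemma 3.* The points $z_j$ are almost surely distinct. Sort them and divide them into $n$ consecutive blocks of sizes $\lfloor m/n\rfloor$ or $\lceil m/n\rceil$. Let $g$ equal $x_i$ on the convex hull of block $i$, be linear between blocks, and be constant on the two remaining half-lines.

Then $g\in\mathcal G$, and $g_\sharp\widehat\rho_m=\sum_iw_i\delta_{x_i}$ with $|w_i-1/n|\le1/m$. In case (P), (4) gives $\mathcal L(g)\le\mathcal W_1(g_\sharp\widehat\rho_m,\widehat\mu_n)\le Rn/m$. In case (A), all $w_i$ equal $1/n$, so $\mathcal L(g)=0$. The loss is nonnegative in this case, by the sign condition in Definition 2. ∎

*Proof of Lemma 2.* Put $\nu=S^\Sigma[g^*_\sharp\widehat\rho_m]$, a measure on $RB$.

In case (P), take $f\in\Gamma_\Sigma$ and let $\tilde f\in\mathcal D$ have parameters $a_i=f(x_i)$ and $y_i=x_i$. Then $\tilde f(x_i)\le f(x_i)$. For $x\in RB$,
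$$\tilde f(x)\ge\min_{i,\sigma}\{f(x_i)+\|\sigma x-x_i\|\}-2R/n\ge f(x)-2R/n .$$
Hence $\int f\,d(\nu-\widehat\mu_n)\le\mathcal L(g^*)+2R/n$. Take the supremum over $f$ and use (4).

In case (A), Lemma 3 gives $\mathcal L(g^*)=0$. Thus $\nu$ and $S^\Sigma[\widehat\mu_n]$ give the same integral to every function $\mathrm{ReLU}(\langle w,x\rangle-b)$. These functions determine a measure (cf. [27]): two distributional derivatives in $b$ recover each one-dimensional projection, and the Cramér–Wold theorem applies. So $\nu=S^\Sigma[\widehat\mu_n]$ and $\Delta_1=0$. ∎

*A ReLU choice of $\ell$.* We use the folding construction of [2]. Given $(u,v)\in\mathbb R^2$, first pass to $(|u|,|v|)$. For $j=1,\dots,J$, rotate by $-2^{-j-1}\pi$ and replace the second coordinate by its absolute value.

Each step is 1-Lipschitz and preserves the norm, and the final polar angle lies in $[0,2^{-J-1}\pi]$. The final first coordinate is therefore between $1-2\cdot4^{-J}$ and $1$ times $\|(u,v)\|$.

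Apply this map to pairs of coordinates along a binary tree of height $\lceil\log_2d\rceil$, padding with zeros. Each level is 1-Lipschitz. With $J\simeq\log(nd)$ we obtain a valid $\ell$ with $O(dJ)$ weights and depth $O(J\log d)$. The minimum of $n$ numbers needs $O(n)$ further weights and depth $O(\log n)$.

### 8.3 Proof of Proposition 1

Let $h$ be as in (8), and let $\bar h$ be the average of $h(\cdot,\epsilon)$ over $B$.

**Step 1: The Molien series measures displacement.** For $\sigma\in\Sigma$, put
$$A_\sigma=\{x\in B:\|x-\sigma x\|\le\epsilon\},\qquad E_\sigma=\{x:\|x-(1-\epsilon)\sigma x\|\le\epsilon\}.$$
Since $\|x-(1-\epsilon)\sigma x\|\ge\epsilon\|x\|$, we have $E_\sigma\subset B$. On $B$, the vectors $x-\sigma x$ and $x-(1-\epsilon)\sigma x$ differ by at most $\epsilon$. Hence $\frac12E_\sigma\subset A_\sigma\subset2E_\sigma$.

The ellipsoid $E_\sigma$ has volume $\epsilon^d\,\mathrm{vol}(B)/\det(I-(1-\epsilon)\sigma)$. Integrating over $\sigma$ gives
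$$2^{-d}\epsilon^dM_\Sigma(1-\epsilon)\le\bar h\le2^d\epsilon^dM_\Sigma(1-\epsilon).\tag{9}$$

**Step 2: The first two inequalities.** Let $y_1,\dots,y_P$ be a largest $\epsilon$-separated subset of $(B,\tau_\Sigma)$. For each $x\in B$ there are $l$ and $\sigma_0$ with $\|\sigma_0x-y_l\|\le\epsilon$. If also $\|\sigma x-x\|\le\epsilon$, then $\|\sigma_0\sigma x-y_l\|\le2\epsilon$. By invariance of Haar measure,
$$h(x,\epsilon)\le\sum_{l=1}^P\int\mathbf 1\{\|\sigma x-y_l\|\le2\epsilon\}\,d\sigma.\tag{10}$$
Averaging over $x\in B$ gives $\bar h\le P(2\epsilon)^d$. With (9), this is the first inequality. The second holds because each $y_l$ can be moved within its orbit into $K_p$.

**Step 3: Monotonicity of Dirichlet cells.** For $x,x'\in F_p$ and $\sigma,\sigma'\in\Sigma$,
$$\langle\sigma x-\sigma'x',\sigma p-\sigma'p\rangle=\langle x,p-\sigma^{-1}\sigma'p\rangle+\langle x',p-\sigma'^{-1}\sigma p\rangle\ge0 .$$
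Consequently,
$$\|\sigma(p+x)-\sigma'(p+x')\|^2\ge\|\sigma p-\sigma'p\|^2+\|\sigma x-\sigma'x'\|^2.\tag{11}$$

Let $p$ be a unit vector, and let $\sigma_1p,\dots,\sigma_Ip$ be a maximal $\epsilon$-separated subset of its orbit. The $\epsilon$-balls around these points cover the orbit, so $I\,h(p,\epsilon)\ge1$.

Let $\{u_j\}$ be a largest $\epsilon$-separated subset of $K_p$. By (11), the points $\sigma_i(p+u_j)$ are $\epsilon$-separated. Indeed, the first term on the right separates different values of $i$, and the second separates different $j$ for the same $i$. These points lie in $2B$, so a volume comparison gives $I\,\mathsf P(K_p,\epsilon)\le(1+4/\epsilon)^d$. Hence
$$\mathsf P(K_p,\epsilon)\le(5/\epsilon)^d\,h(p,\epsilon).$$

Choose $x\in B\setminus\{0\}$ with $h(x,\epsilon)\le\bar h$, and put $p=x/\|x\|$. Then $h(p,\epsilon)\le h(x,\epsilon)\le\bar h$, and (9) gives the third inequality. ∎

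### 8.4 Bound for $\Delta_3$

For a finite measure $\nu$ with total mass $|\nu|$ and finite first moment, let $\Pi_\nu$ be a Poisson process of intensity $\nu$. Put
$$T(\nu)=\mathbb E\sup_{f\in\Gamma}\int f\,d(\Pi_\nu-\nu),$$
and define $T_\Sigma(\nu)$ in the same way with $\Gamma_\Sigma$. By superposition, both are countably subadditive in $\nu$.

Realize $\Pi_{n\mu}$ by the first $N$ terms of an i.i.d. sequence from $\mu$, where $N$ is an independent Poisson variable of mean $n$. Since $\mathbb E|N-n|\le\sqrt n$ and $|f(x)|\le\|x\|$,
$$n\,\mathbb E\Delta_3\le T_\Sigma(n\mu)+\sqrt n\int\|x\|\,d\mu.\tag{12}$$

A compact relation between subsets of Euclidean spaces admits a Borel selection. Thus there is a Borel map $\xi:B\to K_p$ with $\xi(x)\in\Sigma x$. Invariant functions satisfy $f=f\circ\xi$, so for $\nu$ on $B$,
$$T_\Sigma(\nu)\le T(\xi_\sharp\nu).\tag{13}$$

It remains to bound $T$ on a convex set, however thin it is.

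**Lemma 7 (Convex sets).** Let $K\subset B$ be compact and convex, with $0\in K$. Let $a_1\in K$ have maximal norm, and let $w=\max_{x\in K}\mathrm{dist}(x,\mathbb Ra_1)$. For every finite measure $\nu$ on $K$ and every $\epsilon\in(0,1]$,
$$T(\nu)\le C\Bigl[\epsilon|\nu|+\epsilon\sqrt{|\nu|\,\mathsf P(K,\epsilon)}+\sqrt{|\nu|\,(1+w\log(1/\epsilon))}\Bigr].$$

*Proof.* Let $a_2\in K$ attain the distance $w$. Let $V$ be a two-dimensional subspace containing $a_1,a_2$, and let $Q$ be the orthogonal projection onto $V$. Let $a_3\in K$ be farthest from $V$, at distance $b$. Then $b\le w\le\|a_1\|\le1$. We split each $f\in\Gamma$ as $f\circ Q+(f-f\circ Q)$.

**Step 1: The planar part.** In suitable coordinates on $V$, we have $QK\subset[-1,1]\times[-w,w]$. If $w=0$, carry out this step with a positive width and let it tend to zero.

Extend $f$ from this rectangle by reflections. The result is a 1-Lipschitz function with periods $4$ and $4w$, bounded by $\sqrt2$. Its frequencies are $\zeta=\frac\pi2(k,l/w)$ with $k,l\in\mathbb Z$. By Parseval's identity, its Fourier coefficients satisfy $\sum|\zeta|^2|c_\zeta|^2\le1$.

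Convolution with a Gaussian of covariance $\epsilon^2I$ changes the function by at most $\sqrt2\epsilon$ and multiplies $c_\zeta$ by $e^{-\epsilon^2|\zeta|^2/2}$. Also $\mathbb E|\int e^{i\langle\zeta,Qx\rangle}d(\Pi_\nu-\nu)|^2=|\nu|$. By Cauchy–Schwarz, the functions $f\circ Q$ contribute at most
$$2\sqrt2\,\epsilon|\nu|+\sqrt{2|\nu|}+\Bigl(|\nu|\sum_{\zeta\ne0}|\zeta|^{-2}e^{-\epsilon^2|\zeta|^2}\Bigr)^{1/2}.$$

The terms with $l=0$ have bounded sum. For $l\ne0$, we have $|\zeta|\ge|l|$ and
$$\sum_k\frac1{k^2+l^2/w^2}\le\frac{w^2}{l^2}+\frac{\pi w}{|l|}\le\frac{5w}{|l|}.$$
The whole series is therefore at most $C+10w\sum_{l\ge1}e^{-\epsilon^2l^2}/l\le C(1+w\log(1/\epsilon))$.

**Step 2: Packing numbers grow at least cubically below scale $b$.** We claim that
$$\mathsf P(K,r)\le(30\epsilon/r)^3\,\mathsf P(K,\epsilon)\qquad\text{for }\epsilon\le r\le b.\tag{14}$$

Assume $b>0$. In the Gram–Schmidt basis of $a_1,a_2,a_3$, the matrix with these columns is $\mathrm{diag}(\|a_1\|,w,b)\,U$. Here $U$ is upper triangular with unit diagonal and entries in $[-1,1]$. The off-diagonal entries of $U^{-1}$ are bounded by $1,1,2$, so its Frobenius norm is at most $3$. The matrix thus has least singular value at least $b/3$.

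The standard simplex in $\mathbb R^3$ contains a ball of radius $1/5$. Hence $K\supset z+\frac b{15}B'$ for some $z$, where $B'$ is the unit ball of a three-dimensional subspace.

Let $\{u_i\}\subset K$ be $r$-separated. By convexity, the balls $\frac12(u_i+z)+\frac r{30}B'$ lie in $K$. They are more than $r/3$ apart. By volume, each contains an $\epsilon$-separated set of at least $(r/30\epsilon)^3$ points. If $r\ge3\epsilon$, the union of these sets is $\epsilon$-separated, which proves (14). If $r<3\epsilon$, then (14) follows from $\mathsf P(K,r)\le\mathsf P(K,\epsilon)$.

**Step 3: The remainder.** The function $u=f-f\circ Q$ is 2-Lipschitz, and $|u|\le b$ on $K$. If $b<\epsilon$, it contributes at most $2\epsilon|\nu|$.

Otherwise put $r_j=2^j\epsilon$, and choose $J$ with $r_J\le b<2r_J$. Let $Z_j$ be a maximal $r_j$-separated subset of $K$. Let $\pi_0(x)$ be a nearest point of $Z_0$ to $x$, and let $\pi_{j+1}(x)$ be a nearest point of $Z_{j+1}$ to $\pi_j(x)$, with ties broken in a fixed order. Then
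$$u=(u-u\circ\pi_0)+\sum_{j<J}(u\circ\pi_j-u\circ\pi_{j+1})+u\circ\pi_J .$$
The first term is bounded by $2\epsilon$. The term of level $j\le J$ is bounded by $4r_j$ and is constant on each fiber $A$ of $\pi_j$. Moreover,
$$\sum_A\mathbb E|\Pi_\nu(A)-\nu(A)|\le\sum_A\sqrt{\nu(A)}\le\sqrt{|\nu|\,\mathsf P(K,r_j)}.$$
By (14), the total contribution is at most
$$4\epsilon|\nu|+4\sum_{j\le J}r_j\sqrt{|\nu|\,\mathsf P(K,r_j)}\le4\epsilon|\nu|+C\epsilon\sqrt{|\nu|\,\mathsf P(K,\epsilon)}\sum_{j\ge0}2^{-j/2}.$$
Adding this to the bound from Step 1 proves the lemma. ∎

For $K=K_p$ with $\|p\|=1$, we may take $a_1=p$, and then $w\le D_\Sigma$. Indeed, $F_p$ is a cone, and its unit vectors $x$ satisfy $\|x-p\|=\tau_\Sigma(x,p)\le D_\Sigma$.

*Proof of Lemma 4(1).* We may assume $\Lambda_s(\mu)<\infty$. Proposition 1, (13) and Lemma 7 give, for every finite measure $\nu$ on $B$ and $r\in(0,1]$,
$$T_\Sigma(\nu)\le Cr\Bigl[|\nu|+\sqrt{10^dN_\Sigma(r)\,|\nu|}\Bigr].\tag{15}$$
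We claim that if $|\nu|=n\theta$ with $0<\theta\le1$, then
$$T_\Sigma(\nu)\le C\epsilon n\theta^{1/s}.\tag{16}$$

For $s\ge2$, take $r=\epsilon$ in (15) and use $\theta\le\sqrt\theta\le\theta^{1/s}$.

For $s<2$, put $r=\epsilon\theta^{-1/\alpha}$, so that $r|\nu|=\epsilon n\theta^{1/s}$. If $r\le1$, the hypothesis on $n$ gives $10^dN_\Sigma(r)\le n(\epsilon/r)^\alpha=|\nu|$, and (15) applies. If $r>1$, use the trivial bound $T_\Sigma(\nu)\le2|\nu|$. This proves (16).

Now let $\theta_j=\mu(2^{j-1}<\|x\|\le2^j)$ for $j\in\mathbb Z$. Dilations commute with $\Sigma$, and mass at the origin contributes nothing. So subadditivity and (16) give
$$T_\Sigma(n\mu)\le C\epsilon n\sum_j2^j\theta_j^{1/s}\le4C\epsilon n\,\Lambda_s(\mu).$$
The last step uses $\mu(\|x\|>r)\ge\theta_j$ for $2^{j-2}\le r\le2^{j-1}$. Finally apply (12), with $\int\|x\|\,d\mu\le\Lambda_s(\mu)$ and $n^{-1/2}\le\epsilon$. ∎

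*Proof of Lemma 4(2).* Choose a unit vector $p$ with trivial stabilizer. Distinct sets $\sigma K_p$ meet only in hyperplanes, so $\mathrm{vol}(K_p)\le\mathrm{vol}(B)/|\Sigma|$.

By Steiner's formula and monotonicity of mixed volumes [20], $\mathrm{vol}(K+rB)-\mathrm{vol}(K)$ is increasing in the compact convex set $K$. Compare $K_p$ with $B$ at $r=\epsilon/2$. For $\epsilon\le1$ this gives
$$\mathsf P(K_p,\epsilon)\le\Bigl(\frac2\epsilon\Bigr)^d\Bigl[\frac1{|\Sigma|}+\Bigl(1+\frac\epsilon2\Bigr)^d-1\Bigr]\le\frac{(2/\epsilon)^d}{|\Sigma|}+\Bigl(\frac6\epsilon\Bigr)^{d-1}.$$

Take $\epsilon=2(|\Sigma|n)^{-1/d}+6n^{-1/(d-1)}$. If $\epsilon>1$, the claim follows from $\Delta_3\le2$. Otherwise $\mathsf P(K_p,\epsilon)\le2n$ and $\log(1/\epsilon)\le\log n$. The claim then follows from (12), (13) and Lemma 7. ∎

### 8.5 Bound for $\Delta_4$

*Proof of Lemma 5.* The radius $R$ is independent of the noise, so by scaling we may take $R=1$. Let $Z$ be the supremum of $|\widehat\rho_m(A)-\rho(A)|$ over unions $A$ of at most $n$ intervals. This class has VC dimension $2n$. For a class of VC dimension $v$, the expected supremum is at most $C\sqrt{v/m}$ [25, Theorem 8.3.23]. Hence $\mathbb EZ\le C\sqrt{n/m}$.

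For $f\in\Gamma$ and $g\in\mathcal G$, the function $u=f\circ g$ is continuous, satisfies $|u|\le1$, and has total variation at most $4n$. The set $\{u>y\}$ has at most $k(y)=1+\#u^{-1}(y)$ components. By Banach's indicatrix formula, $\int\#u^{-1}(y)\,dy$ equals the total variation of $u$. Grouping the components $n$ at a time gives
$$\Bigl|\int u\,d(\widehat\rho_m-\rho)\Bigr|\le\int_{-1}^1|(\widehat\rho_m-\rho)(\{u>y\})|\,dy\le Z\int_{-1}^1\Bigl(1+\frac{k(y)}n\Bigr)dy\le8Z.$$
Taking the supremum over $f$ and $g$ gives $\Delta_4\le 8Z$. ∎

### 8.6 Lower bounds

*Proof of Lemma 6(1).* Fix a probability measure $\nu$ on $\mathcal X$. Draw $Y_1,\dots,Y_{2k}$ independently from $\nu$, put $Y_0=0$, and consider the random target
$$\mu=(1-\theta)\delta_0+\frac\theta{2k}\sum_{j=1}^{2k}S^\Sigma[\delta_{LY_j}].$$
Generate its sample as $x_i=L\sigma_iY_{I_i}$. Here the $\sigma_i$ are Haar distributed, and each label $I_i$ is $0$ with probability $1-\theta$ and otherwise uniform on $\{1,\dots,2k\}$. All these variables are independent.

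With probability at least $1/2$, at most $k$ labels are nonzero. Condition on such a sequence of labels, and select $k$ unused indices in $\{1,\dots,2k\}$. Let $\mu'$ be obtained by redrawing the corresponding $Y_j$.

The data are unchanged, so $(\widetilde\mu,\mu)$ and $(\widetilde\mu,\mu')$ have the same conditional law for any estimator $\widetilde\mu$. Therefore, conditionally,
$$2\,\mathbb E\,\mathcal W_1(\widetilde\mu,\mu)\ge\mathbb E\,\mathcal W_1(\mu,\mu')=\frac{\theta L}2\,\mathbb E\,d_{\Gamma_\Sigma}(\widehat\nu_k,\widehat\nu'_k).$$
Average over the labels, bound the average over targets by the supremum, and take the supremum over $\nu$. ∎

*Proof of Lemma 6(2).* Let $\nu$ be uniform on $2k$ points that are $r$-separated for $\tau_\Sigma$. Test with the $\tau_\Sigma$-distance to the second sample, which lies in $\Gamma_\Sigma$ up to an additive constant. It vanishes on the second sample. At each point of the first sample, it exceeds $r$ with probability at least $1/2$. ∎

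*Proof of Lemma 6(3).* Give mass $1/2$ each to the origin and to a unit vector. The test functions $\pm\|x\|$ show that $\Theta_k(B)\ge c/\sqrt k$. It remains to obtain the logarithmic term when $D=D_\Sigma>0$ and $k\ge2$.

Choose unit vectors $u,v$ with $\|u-v\|=\tau_\Sigma(u,v)=D$, and join them by a shortest great-circle arc. If $u',v'$ lie on the arc in this order, then for every $\sigma$,
$$\angle(u,v)\le\angle(u,\sigma v)\le\angle(u,u')+\angle(u',\sigma v')+\angle(v',v).$$
Hence $\angle(u',\sigma v')\ge\angle(u',v')$. It follows that $\tau_\Sigma$ equals the Euclidean distance on the planar sector of $B$ spanned by the arc. The angle of this sector is at least $D$. With the first axis along $u$, it therefore contains the rectangle $[\frac14,\frac12]\times[0,\frac D4]$.

Put $a=\sqrt D/24$ and $l=\lceil D^{-1/2}\rceil\le3D^{-1/2}$. Cut the square $[0,a]^2$ into $l$ equal horizontal strips, and place them in a row with gaps of length $a$. The row has length at most $2la\le1/4$ and height $a/l\le D/24$, so it fits in the rectangle. This defines a Borel map $\psi$ from the square into $B$ with
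$$\|y-y'\|\le\sqrt2\,\tau_\Sigma(\psi(y),\psi(y')).$$

If $f$ is 1-Lipschitz on the square, then $x\mapsto\inf_y\{f(y)/\sqrt2+\tau_\Sigma(x,\psi(y))\}$ is invariant and 1-Lipschitz. It equals $f(y)/\sqrt2$ at $\psi(y)$.

The Ajtai–Komlós–Tusnády theorem [1] implies that two independent uniform samples of size $k\ge2$ in the unit square have expected $\mathcal W_1$ distance at least $c\sqrt{\log k/k}$. Take $\nu$ to be the image under $\psi$ of the uniform distribution. Then
$$\Theta_k(B)\ge ca\sqrt{\log k/k}\ge c\sqrt{D\log k/k},$$
as required. ∎

*Proof of Lemma 6(4).* Let $c_0\le1/17$ be a small absolute constant. If $r>c_0$, then $N_\Sigma(r)\le2c_0^{-2d}$ by (5), and $k\ge1$ suffices.

Let $r\le c_0$. Part 2 forces $\mathsf P_\Sigma(B,17r)<2k$. Proposition 1 and (5) then give $2k>68^{-d}M_\Sigma(1-r)$.

Part 3 gives $k\ge cr^{-2}(1+D_\Sigma\log k)$. For small $c_0$ this implies $k\ge1/r$, and hence $k\ge cr^{-2}(1+D_\Sigma\log(1/r))$. Adding the two bounds on $k$ proves the claim. ∎

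## 9 Proof of Theorem 3

Write $\bar h(\epsilon)=1/|\Sigma|_{\epsilon,\mathcal M}$. By (8), this is defined and nondecreasing for all $\epsilon>0$. The constant $C_{\mathcal M}$ may change between occurrences.

*Proof of (b).* The proof of (10) applies to $\mathcal M$. The measure $\omega$ is invariant, and it gives mass at most $C_{\mathcal M}r^{d^*}$ to every ball of radius $2r$. Integrating (10) therefore gives $\bar h(r)\le C_{\mathcal M}r^{d^*}\mathsf P_\Sigma(\mathcal M,r)$.

By parts 1 and 2 of Lemma 6, error at most $\epsilon$ forces $\mathsf P_\Sigma(\mathcal M,17\epsilon)<2n$. Since $\bar h(17\epsilon)\ge\bar h(\epsilon)$, the claim follows. ∎

*Proof of (a).* Let $\mathcal T_p$ be the tangent space at $p\in\mathcal M$, and let $\perp$ denote the component normal to it. Since $\mathcal M$ is compact and smooth, there are $\kappa\ge1$ and $0<r_0\le1/(4\kappa)$, depending only on $\mathcal M$, such that the following hold at every $p$.

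- **(i)** $\|(y-p)^\perp\|\le\kappa\|y-p\|^2$ for all $y\in\mathcal M$.
- **(ii)** $\|(y-y')^\perp\|\le\frac12\|y-y'\|$ for all $y,y'\in\mathcal M\cap(p+2r_0B)$.
- **(iii)** There is a 2-Lipschitz map $\psi_p:\mathcal T_p\cap r_0B\to\mathcal M$ with $\psi_p(0)=p$ and $\psi_p(u)-p-u\perp\mathcal T_p$. Its image contains $\mathcal M\cap(p+r_0B)$.

Fix a finite cover of $\mathcal M$ by sets $U_l=\mathcal M\cap(c_l+\frac{r_0}2B)$ with $c_l\in\mathcal M$. Put $H_p=F_p\cap\mathcal M\cap(p+r_0B)$. For now, let $\epsilon\le1/3$.

**Step 1: Packing the local cell.** As in Section 8.3, choose $I\ge1/h(p,\epsilon)$ points $\sigma_ip$ that are $\epsilon$-separated. Let $\{u_j\}$ be a largest $\epsilon$-separated subset of $H_p$. Fix $l$, and consider the pairs $(\sigma_ip,\sigma_iu_j)$ with $\sigma_ip\in U_l$. Both entries lie within $2r_0$ of $c_l$.

Let $(\beta,\gamma)$ be the difference of two distinct such pairs. By (11),
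$$\|\beta+\gamma\|^2\ge\|\beta\|^2+\|\gamma\|^2>\epsilon^2.$$
By (ii), the component of $\beta+\gamma$ normal to $\mathcal T_{c_l}$ has squared norm at most $\frac12(\|\beta\|^2+\|\gamma\|^2)$. Thus the projections of the points $\sigma_i(p+u_j)$ onto $\mathcal T_{c_l}$ are $\epsilon/\sqrt2$-separated. They lie in a $d^*$-dimensional ball of radius $2$. Counting by volume and summing over $l$ gives
$$\mathsf P(H_p,\epsilon)\le C_{\mathcal M}\,\epsilon^{-d^*}h(p,\epsilon).\tag{17}$$

**Step 2: The local cell is nearly convex.** A point $x$ lies in $F_p$ exactly when $\langle x-p,v\rangle\le\frac12\|v\|^2$ for all $v\in\Sigma p-p$. For such $v$ and for $u\in\mathcal T_p\cap r_0B$, properties (i) and (iii) give
$$|\langle\psi_p(u)-p,v\rangle-\langle u,v\rangle|\le\kappa(2r_0)^2\cdot\kappa\|v\|^2\le\tfrac14\|v\|^2 .$$
Define the compact convex set
$$\widetilde K_p=\{u\in\mathcal T_p\cap r_0B:\langle u,v\rangle\le\tfrac34\|v\|^2\text{ for all }v\in\Sigma p-p\}.$$
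Then $\psi_p(\widetilde K_p/3)\subset H_p\subset\psi_p(\widetilde K_p)$. The map $\psi_p$ does not decrease distances, so
$$\mathsf P(\widetilde K_p,3\epsilon)\le\mathsf P(H_p,\epsilon).\tag{18}$$

**Step 3: Transport.** For each $l$, choose $p_l\in U_l$ with $h(p_l,\epsilon)\le\bar h(\epsilon)/\omega(U_l)$. Every $x\in U_l$ has $\tau_\Sigma(x,p_l)\le r_0$, so its orbit meets $H_{p_l}$. Hence there is a Borel map $\xi_l:U_l\to\widetilde K_{p_l}$ with $\psi_{p_l}(\xi_l(x))\in\Sigma x$.

Write $\mu=\sum_l\mu_l$, with $\mu_l$ a nonnegative measure on $U_l$. For $f\in\Gamma_\Sigma$, the function $(f\circ\psi_{p_l}-f(p_l))/2$ extends to a member of $\Gamma$, and $|f(p_l)|\le1$. Therefore
$$T_\Sigma(n\mu_l)\le2\,T\bigl(n(\xi_l)_\sharp\mu_l\bigr)+\sqrt n .$$
Apply Lemma 7 to $\widetilde K_{p_l}$ at scale $3\epsilon$, with $w\le1$. Using (17) and (18), summing over $l$, and applying (12), we obtain
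$$\mathbb E\Delta_3\le C_{\mathcal M}\,\epsilon\Bigl[1+\Bigl(\frac{\epsilon^{-d^*}\bar h(\epsilon)+\epsilon^{-2}\log(e/\epsilon)}n\Bigr)^{1/2}\Bigr].$$

For a general $\epsilon\le1$, use this bound at scale $\lambda\epsilon$, where $\lambda\le1/3$ is small and depends only on $\mathcal M$. Since $\bar h(\lambda\epsilon)\le\bar h(\epsilon)$, the hypothesis on $n$ gives $\mathbb E\Delta_3\le\epsilon/2$. Finally $R\le1$, and (7) completes the proof. ∎
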